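# Optimizing Approximately Convex Polynomials: A Sharp Threshold at Markov's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a convex body in $\mathbb R^n$ that is within $\delta$ of a convex function can be minimized to error $O(n\delta)$, and for black-box functions this is nearly optimal. A quantum evaluation oracle, however, must be compiled from a description of the function, such as an arithmetic circuit. We ask what error is achievable when the function is a polynomial of degree $d$. The answer is $\kappa_d\delta$, where $\kappa_d=2d^2$ for even $d$ and $\kappa_d=2d^2-2$ for odd $d$. Any larger error can be reached in every dimension with $\tilde O(n)$ quantum or $\tilde O(n^2)$ classical evaluations. For every fixed $d\ge2$, reaching any smaller multiple of $\delta$ is NP-hard under randomized reductions. When $d$ grows with $n$, the best error achievable with polynomially many finite-precision quantum queries is $\min\{d^2,n\}\,\delta$, up to polylogarithmic factors.

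## 1 Introduction

Approximately convex functions form one of the few nonconvex classes that admit efficient global optimization. The basic question about them is how much the distance from convexity is amplified in the final error.

Specifically, let $\mathcal K\subseteq\mathbb R^n$ be a convex body with $\mathcal B_2(0,1)\subseteq\mathcal K\subseteq\mathcal B_2(0,R)$, given by a separation oracle. A function $F$ is *$\delta$-approximately convex* if some convex $f\colon\mathcal K\to\mathbb R$ satisfies
$$\sup_{x\in\mathcal K}|F(x)-f(x)|\le\delta.\tag{1}$$
An algorithm *achieves ratio $\rho$* if it finds $x\in\mathcal K$ with $F(x)-\min_{\mathcal K}F\le\rho\delta$. Randomized and quantum algorithms must do so with probability at least $2/3$.

Belloni et al. [BLNR15] achieved ratio $O(n)$ with $\tilde O(n^{4.5})$ evaluations of $F$. Li and Zhang [LZ22] gave a quantum algorithm with the same ratio and $\tilde O(n^3)$ queries. Risteski and Li [RL16] showed that polynomially many classical queries cannot improve this ratio in general, apart from logarithmic factors.

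That lower bound treats $F$ as an arbitrary black box. But Li and Zhang justify their quantum oracle by noting that it can be built from an arithmetic circuit for $F$. Whoever builds it holds the circuit, and a circuit of additions and multiplications computes a polynomial. Exactly convex polynomials can be minimized efficiently, even over unbounded polyhedra [SSW25], while general quadratics are hard to approximate [BR95]. To our knowledge, the question between these two cases has not been asked:

> *What is the best ratio achievable for an approximately convex polynomial?*

**Contributions.** We show that the answer is governed by the degree. Define
$$\kappa_d:=2d^2-1+(-1)^d,$$
so that $\kappa_2=8$, $\kappa_3=16$ and $\kappa_4=32$. Our first result removes the dimension from the ratio.

**Theorem 1.** *Let $F$ be a $\delta$-approximately convex polynomial of degree at most $d$ with $|F|\le M$ on $\mathcal K$. Let $0<\zeta\le M$ and $\Lambda=\log(2ndRM/\zeta)$. A point $x\in\mathcal K$ with*
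$$F(x)-\min_{\mathcal K}F\le\kappa_d\,\delta+\zeta$$
*can be found with probability at least $0.9$ using $O(n\Lambda)$ quantum evaluation queries, or deterministically using $O(n^2\Lambda)$ classical ones. Both algorithms run in time $\mathrm{poly}(n,\Lambda)$, do not need to know $\delta$, and need the values of $F$ only to accuracy $M2^{-O(\Lambda)}$.*

Error $\epsilon$ is therefore attainable at noise of order $\epsilon/d^2$, where the algorithms of [BLNR15, LZ22] require $\epsilon/n$. At noise $\epsilon/n$, Theorem 1 covers all degrees up to $\sqrt n/2$. Its quantum query count is optimal up to logarithmic factors, because convex quadratics already require $\tilde\Omega(n)$ queries [Chi26, ACF+26].

The number $2d^2$ is the constant in Markov's inequality on $[0,1]$. That inequality does not apply to $F-f$, since $f$ need not be a polynomial or even differentiable. We prove a one-sided version that tolerates an arbitrary convex summand (Lemma 1).

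The resulting algorithm uses only gradients, so one might expect to do better by inspecting the coefficients of $F$. Our main result rules this out.

**Theorem 2.** *Fix $d\ge2$ and $\gamma\in(0,1)$. Given a polytope $\mathcal K$ by its inequalities, a number $\delta>0$, and the coefficients of a $\delta$-approximately convex polynomial of degree at most $d$, it is NP-hard under randomized reductions to achieve ratio $\kappa_d-\gamma$. This holds even if the function $f$ in (1) is affine. For $d\ge4$ and convex $f$, it holds even if $\mathcal K$ is a simplex.*

Thus $\kappa_d$ is the exact threshold for classical polynomial time unless $\mathsf{NP}=\mathsf{RP}$, and for quantum polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$. The difficulty in the reduction is to keep the promise (1) on the whole polytope without knowing $f$.

Finally, we let the degree grow with the dimension.

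**Theorem 3.** *Let $d=d(n)$ be computable in polynomial time. Consider $\delta$-approximately convex polynomials of degree at most $d$ with $|F|\le1$ and $\delta\ge1/n$, on explicit polytopes with $R\le2n^{3/2}$, whose values are available to accuracy $n^{-\log_2n}$.*

1. *There is a constant $c_0>0$ such that achieving a ratio $1\le\rho\le c_0\min\{d^2,n\}/\log^{16}n$ requires $n^{\Omega(\log n)}$ quantum queries.*
2. *For every fixed $\gamma>0$, achieving a ratio $1\le\rho\le\min\{d^2,n\}/n^\gamma$ is NP-hard under randomized reductions, even given a Boolean circuit that implements the oracle.*

Theorem 1 and [BLNR15] together achieve ratio $O(\min\{d^2,n\})$ on these instances. So the $\epsilon/n$ barrier sets in at degree about $\sqrt n$, and from there on it persists, up to a factor $n^\gamma$, for algorithms that can read the circuit.

**Open questions.** Our results leave the following unresolved.

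- What is the threshold on the Euclidean ball or the cube?
- Can the reductions be made deterministic? They use randomness to isolate a unique witness, which is what makes the instances approximately convex.
- Does Theorem 3 hold with exact evaluations, or without its logarithmic losses?

## 2 Preliminaries

### 2.1 Evaluation oracles and cutting planes

An evaluation oracle of accuracy $\nu$ computes a fixed function $\tilde F$ with $|\tilde F-F|\le\nu$ on $\mathcal K$. Its quantum version is $|x,y\rangle\mapsto|x,y+\tilde F(x)\rangle$. We use Vaidya's method in the following form.

**Proposition 1** ([Vai96]). *For $0<\theta\le R/2$, there is a deterministic polynomial-time procedure that adaptively proposes $T=O(n\log(nR/\theta))$ points $x_t$ and receives a nonzero vector $a_t$ after each. At the end, no ball of radius $\theta$ inside $\mathcal B_2(0,R)$ lies in all the halfspaces $\{y:\langle a_t,y-x_t\rangle\le0\}$.*

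### 2.2 Chebyshev polynomials

We use the following standard facts [Riv90]. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\omega)=\cos d\omega$. It satisfies $T_d'(1)=d^2$, and $T_d(x)\ge\frac12(x+\sqrt{x^2-1})^d$ for $x\ge1$. *Markov's inequality* states that a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/\ell)\max|p|$ on any interval of length $\ell$.

### 2.3 Unique witnesses and strong PCPs

*Unambiguous SAT* asks to distinguish unsatisfiable formulas from formulas with exactly one satisfying assignment. It is NP-hard under randomized reductions [VV86].

Paradise proved that every NP relation has a smooth, strong, canonical PCP with logarithmic randomness and constantly many queries. Listing the verifier's checks gives the following statement.

**Proposition 2** ([Par20]). *There are constants $q\in\mathbb N$ and $\alpha\in(0,1]$, and a polynomial-time map from a formula $\Phi$ to a list of constraints on $m$ Boolean variables, with these properties.*

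1. *Each constraint involves at most $q$ variables, and each variable occurs in at most a $q/m$ fraction of the constraints.*
2. *If $\Phi$ is unsatisfiable, every assignment violates at least an $\alpha$ fraction of the constraints.*
3. *If $\Phi$ is uniquely satisfiable, some $w\in\{0,1\}^m$ satisfies all the constraints, and every $z\in\{0,1\}^m$ violates at least an $\alpha\,|\{i:z_i\ne w_i\}|/m$ fraction of them.*

Friggstad et al. [FKS19] earlier used this kind of PCP to preserve a global promise, in their case the stability of a clustering instance.

## 3 Quantum Algorithm for Optimizing Approximately Convex Polynomials

The algorithm rests on the fact that the gradient of $F$ is an approximate subgradient.

**Lemma 1** (Tangent inequality). *Let $F$ be a polynomial of degree at most $d$ that is within $\delta$ of a convex function on the segment $[x,y]$. Then*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\kappa_d\,\delta.$$

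*Proof.* Let $t_j=(1-\cos(j\pi/d))/2$, so that $0=t_0<\dots<t_d=1$. For any $g\colon[0,1]\to\mathbb R$, define the chord slope $s_g(t)=(g(t)-g(0))/t$ and the linear functional
$$\mathcal L(g):=2\sum_{i=1}^{\lfloor d/2\rfloor}\big(s_g(t_{2i-1})-s_g(t_{2i})\big).$$
We establish three properties of $\mathcal L$.

*(a) If $g$ is convex, then $\mathcal L(g)\le0$.* This holds because $s_g$ is nondecreasing.

*(b) If $p$ is a polynomial of degree at most $d$, then $\mathcal L(p)=p'(0)+p(0)-p(1)$.* The function $s_p((1-\cos\omega)/2)$ is a trigonometric polynomial of degree less than $d$. Since $\sum_{j=0}^{2d-1}(-1)^je^{\mathrm ikj\pi/d}=0$ for $|k|<d$, we obtain the classical identity
$$s_p(0)+2\sum_{j=1}^{d-1}(-1)^js_p(t_j)+(-1)^ds_p(1)=0.$$
For either parity of $d$, this rearranges to $\mathcal L(p)=s_p(0)-s_p(1)$. Now use $s_p(0)=p'(0)$ and $s_p(1)=p(1)-p(0)$.

*(c) If $|g|\le1$, then $\mathcal L(g)\le\kappa_d$.* The coefficient of $g(t_j)$ in $\mathcal L(g)$ is zero or has sign $(-1)^{j+1}$. For $j\ge1$ this is immediate, and for $j=0$ the coefficient is $-2\sum_i(1/t_{2i-1}-1/t_{2i})\le0$. Hence $\mathcal L(g)$ is maximized by $g^*(t)=-T_d(1-2t)$, which has $g^*(t_j)=(-1)^{j+1}$. By (b), $\mathcal L(g^*)=2d^2-1+(-1)^d$.

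Now let $p(t)=F(x+t(y-x))$, and let $g$ be convex with $|p-g|\le\delta$ on $[0,1]$. Then
$$p'(0)+p(0)-p(1)=\mathcal L(g)+\mathcal L(p-g)\le\kappa_d\,\delta.\qquad\square$$

Call $x\in\mathcal K$ *stationary* if $\langle\nabla F(x),y-x\rangle\ge0$ for all $y\in\mathcal K$.

**Corollary 1.** *Every stationary point of a $\delta$-approximately convex polynomial of degree at most $d$ has value at most $\min_{\mathcal K}F+\kappa_d\delta$.*

To obtain an algorithm, we combine cutting planes with Jordan's gradient estimation [Jor05], as [CCLW20, vAGGW20] did for convex functions. Rescale so that $M=1$. The next lemma is proved in Appendix A.

**Lemma 2** (Gradient estimation). *Let $\theta,\xi,p\in(0,1)$ and $\mathcal B_2(x,\theta)\subseteq\mathcal K$. Given an oracle of accuracy $(\theta\xi p/(2nd))^{O(1)}$, one can estimate $\nabla F(x)$ to Euclidean error $\xi$ with $n+1$ classical queries, or with two quantum queries and failure probability at most $p$.*

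> **Algorithm 1** (Minimizing an approximately convex polynomial)
>
> 1. Start the procedure of Proposition 1 with $\theta=\zeta/(16d^2)$.
> 2. For each proposed point $x_t$:
>    - If $x_t\notin(1-\theta)\mathcal K$, answer with a vector $a_t$ separating $x_t$ from $(1-\theta)\mathcal K$.
>    - Otherwise, record $x_t$ and its value to accuracy $\zeta/4$. Answer with an estimate $a_t$ of $\nabla F(x_t)$ to error $\zeta/(8R)$. If $a_t=0$, go to step 3.
> 3. Return the recorded point with the smallest recorded value.

*Proof of Theorem 1.* There are $T=O(n\Lambda)$ rounds. Lemma 2 with $p=1/(10T)$ gives the stated costs, and with probability at least $0.9$ all gradient estimates are accurate. Assume that they are.

Let $x^*$ minimize $F$, and let $S=\mathcal B_2((1-2\theta)x^*,\theta)$. Each $y\in S$ equals $(1-2\theta)x^*+\theta u$ with $\|u\|\le1$, so $S\subseteq(1-\theta)\mathcal K$. Also $y=x^*+2\theta(u/2-x^*)$, so Markov's inequality on the segment from $x^*$ to $u/2$ gives
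$$F(y)\le F(x^*)+4d^2\theta=F(x^*)+\zeta/4.$$

Suppose that no recorded point has $F(x_t)\le F(x^*)+\kappa_d\delta+\zeta/2$. By Lemma 1, every recorded $x_t$ and every $y\in S$ satisfy
$$\langle a_t,y-x_t\rangle\le F(y)-F(x_t)+\kappa_d\delta+2R\cdot\frac{\zeta}{8R}<0.$$
Thus no $a_t$ is zero, and $S$ survives both kinds of cut. This contradicts Proposition 1. Selecting by recorded values loses at most another $\zeta/2$. $\square$

**Polynomials with decreasing fluctuations.** Lemma 1 involves only one segment, so it also applies to the model of [BLNR15, LZ22] in which the noise shrinks near the minimizer $x_{\min}$ of $f$. Suppose that $f$ is $\lambda$-strongly convex and that $|F-f|\le cr^p$ within distance $r$ of $x_{\min}$, where $0<p<2$. A stationary point at distance $r$ from $x_{\min}$ satisfies $\lambda r^2/2\le(\kappa_d+2)cr^p$. Hence
$$r\le\big(2(\kappa_d+2)c/\lambda\big)^{1/(2-p)},$$
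which is the radius obtained there with $n$ replaced by $O(d^2)$.

## 4 Hardness of Optimizing Polynomials of Fixed Degree

Equality in Lemma 1 is attained by
$$\psi(t):=1-T_d(1-2t)-2d^2t.$$
We have $\psi(0)=\psi'(0)=0$, and two applications of Markov's inequality give $|\psi''|\le4d^4$ on $[0,1]$. Therefore, for $t\in[0,1]$,
$$|\psi(t)-(1-2d^2t)|\le1,\qquad\psi(1)=-\kappa_d,\qquad|\psi(t)|\le2d^4t^2.\tag{2}$$

We would like to apply $\psi$ to the weight that a point places on a hidden witness. Since the witness is unknown, we sum $\psi$ over all candidate local views of it. By (2), the wrong views do no harm if the sum of their squared weights is small. We now build a polytope on which this holds everywhere.

Apply Proposition 2 to a formula $\Phi$. For a constant $k\ge q$, let $P_k$ be the level-$k$ Sherali–Adams polytope [SA90] of the constraints. A point $\mu\in P_k$ consists of a probability distribution $\mu_U$ on $\{0,1\}^U$ for each $U\subseteq[m]$ with $|U|\le k$, subject to two conditions:

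- If $U'\subseteq U$, then $\mu_{U'}$ is the marginal of $\mu_U$.
- If a constraint has variable set $U$, then $\mu_U$ is supported on its satisfying assignments.

This is a linear system of polynomial size. Any event involving at most $k$ of the bits $X_1,\dots,X_m$ has a well-defined probability under $\mu$. For $s\le k$, a tuple $I\in[m]^s$ and $\beta\in\{0,1\}^s$, define the linear function
$$y_{I,\beta}(\mu):=\Pr\nolimits_\mu[X_I=\beta].$$

**Lemma 3** (Collision bound). *For every $\eta\in(0,1)$ there are a level $k$ and a set $\mathcal S\subseteq[k]$, depending only on $\eta$, with the following property. Draw $s\in\mathcal S$ and then $I\in[m]^s$ uniformly. For every $\mu\in P_k$:*

1. *If $\Phi$ is unsatisfiable, then $\mathbb E_I\sum_\beta y_{I,\beta}^2\le\eta$.*
2. *If $\Phi$ is uniquely satisfiable, then $\mathbb E_I\sum_{\beta\ne w_I}y_{I,\beta}^2\le\eta$.*

The proof is in Appendix B. Views with many wrong bits are controlled by the soundness of the PCP. Views with only a few wrong bits can matter at one length $s$, but not at most lengths, which is why $s$ is random.

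*Proof of Theorem 2.* We may assume that $\gamma$ is rational. Let $\sigma=\gamma/(8\kappa_d)$, $\eta=\sigma/(2d^4)$ and $\delta=1+2\sigma$. With $k$ and $\mathcal S$ from Lemma 3, define on $P_k$ the polynomial
$$F(\mu):=\mathbb E_I\sum_\beta\psi\big(y_{I,\beta}(\mu)\big).$$
It has degree at most $d$ and can be written down in polynomial time.

If $\Phi$ is unsatisfiable, then (2) and Lemma 3 give $|F|\le\sigma$. So (1) holds with $f=0$.

If $\Phi$ is uniquely satisfiable, define the affine function
$$f(\mu):=1-2d^2\,\mathbb E_I\,y_{I,w_I}(\mu).$$
By (2), the terms of $F$ with $\beta=w_I$ sum to within $1$ of $f$. By (2) and Lemma 3, the remaining terms contribute at most $\sigma$ in absolute value. Hence $|F-f|\le1+\sigma$, and (1) holds again. The point of $P_k$ concentrated on $w$ has value $\psi(1)=-\kappa_d$. An algorithm with ratio $\kappa_d-\gamma$ therefore returns a point with
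$$F\le-\kappa_d+(\kappa_d-\gamma)(1+2\sigma)\le-\gamma+2\kappa_d\sigma=-3\gamma/4.$$
Since $2\sigma<\gamma/2$, testing whether the returned point is feasible with value below $-\gamma/2$ solves Unambiguous SAT.

It remains to normalize the domain. If $P_k$ is empty or a single point, we can decide $\Phi$ directly. Otherwise we pass to its affine hull and change coordinates affinely so that it lies between $\mathcal B_2(0,1)$ and $\mathcal B_2(0,R)$. This takes polynomial time [GLS88] and preserves the degree bound and (1). The extension to the simplex is in Appendix C. $\square$

## 5 Hardness of Optimizing Polynomials of Growing Degree

To prove Theorem 3, we construct a polynomial that is negligible except at points from which the witness can be decoded. It can then be evaluated without knowing the witness. This use of list decoding with a unique witness is due to Dobzinski and Vondrák [DV12], who applied it to submodular maximization.

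**Lemma 4.** *For integers $m\ge1$ and $1\le Q\le2^m$, there is a polynomial $G\colon[0,1]^m\to[0,1]$ of degree at most $4m^3\sqrt Q$, evaluable in time polynomial in $m$, $Q$ and the input length, such that:*

1. *$-G$ is $(1/Q)$-approximately convex;*
2. *$G(1,\dots,1)\ge1/(3m^2)-2/Q$;*
3. *$G(u)\le2^{-m}$ whenever some $u_j\le1/Q$.*

*Proof.* Let $Y_{jl}$, for $j,l\in[m]$, be independent nonnegative random variables with $\Pr[Y_{jl}>t]=1/(1+t)$. Define
$$g(u):=\mathbb E\min\Big\{1,\min_{j,l}u_jY_{jl}\Big\}=\int_0^1\prod_{j=1}^m\Big(\frac{u_j}{u_j+s}\Big)^m\,\mathrm ds.$$
The first expression shows that $g$ is concave. Restricting the integral to $s\le1/m^2$ shows that $g(1,\dots,1)\ge1/(3m^2)$.

Let $D=\lceil m\sqrt Q\rceil$, and set
$$r_s(t):=\frac{t}{t+s}\left(1-\frac{T_D(1-2t)^2}{T_D(1+2s)^2}\right),\qquad G(u):=\frac1Q\sum_{l=1}^Q\prod_{j=1}^m r_{l/Q}(u_j)^m.$$
The bracket vanishes at $t=-s$, so $r_s$ is a polynomial of degree $2D$. Thus $\deg G\le2Dm^2\le4m^3\sqrt Q$.

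For $1/Q\le s\le1$ we have
$$T_D(1+2s)\ge\tfrac12(1+2\sqrt s)^D\ge\tfrac12\,3^{D\sqrt s}\ge\tfrac12\,3^m.$$
So for $t\in[0,1]$ the bracket lies in $[1-4\cdot9^{-m},1]$. Each product in $G$ is therefore at most the integrand at $s=l/Q$, and falls short of it by at most $4m^29^{-m}\le2^{-m}\le1/Q$.

The integrand is nonincreasing in $s$ and lies in $[0,1]$. Its right-endpoint Riemann sum thus lies in $[g-1/Q,g]$, and hence $g-2/Q\le G\le g$. This proves the first two claims. If $u_j\le1/Q$, then $r_{l/Q}(u_j)\le1/2$ for all $l$, which proves the third. $\square$

The decoder is a sequential search in a random tree code. Let $N$ be a power of two, and let $h$ map the nonempty binary strings of length at most $m$ to $[N]$. Such a string *survives* a set $H$ if $h$ maps all of its nonempty prefixes into $H$. Call $h$ *good* if fewer than $N$ strings survive each $H\subseteq[N]$ with $|H|\le N/32$.

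**Lemma 5.** *A uniform $N$-wise independent $h$ is good with probability at least $1-4^{1-N}$.*

*Proof.* If at least $N$ strings survive $H$, then $N$ of them form a rooted binary tree together with the empty string. The number of such trees is a Catalan number, at most $4^{N+1}$. A fixed tree is mapped into a fixed $H$ with probability at most $32^{-N}$, and there are at most $2^N$ sets $H$. Take a union bound. $\square$

*Proof of Theorem 3.* Let $m\ge\max\{11,\log_2^2n\}$, and suppose that
$$1\le\rho\le\min\{d^2,n\}/(2000m^8).\tag{3}$$
Set $Q=\lfloor\min\{d^2,n\}/(64m^6)\rfloor$ and $\delta=1/Q$. Then $Q\ge12m^2\rho$, and the polynomial $G$ of Lemma 4 has degree at most $d$. Let $N$ be the largest power of two with $N\le n$, and let $h$ be good. By Lemma 5, a good $h$ can be sampled with high probability in time $\mathrm{poly}(n,m)$.

Take
$$\mathcal K=\Big\{x\in[0,1]^n:\sum_ix_i\le m\Big\}.$$
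It contains $[0,1/n]^n$, so after translation and scaling it has $R\le2n^{3/2}$. Let $\Phi\colon\{0,1\}^m\to\{0,1\}$ have at most one satisfying assignment. If it has none, put $F=0$. If its satisfying assignment is $z$, put
$$F(x)=-G\big(x_{h(z_1)},\,x_{h(z_1z_2)},\,\dots,\,x_{h(z_1\cdots z_m)}\big).$$
In both cases $F$ is $\delta$-approximately convex.

*Evaluating $F$.* Given $x\in\mathcal K$, let $H=\{i\in[N]:x_i>1/Q\}$. Then $|H|\le mQ\le n/64\le N/32$. List the fewer than $N$ strings that survive $H$ by breadth-first search, and test $\Phi$ on those of length $m$. If $z$ is found, compute $F(x)$ to accuracy $2^{-m}$. Otherwise output $0$, which is within $2^{-m}$ of $F(x)$ by Lemma 4. This implements an oracle of accuracy $2^{-m}\le n^{-\log_2n}$ in polynomial time, with at most $n$ calls to $\Phi$.

*Recovering $z$.* If $z$ exists, the indicator vector of the hashes of its prefixes lies in $\mathcal K$. An algorithm with ratio $\rho$ then returns $x$ with
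$$F(x)\le-\frac1{3m^2}+\frac{2+\rho}{Q}\le-\frac1{12m^2}<-2^{-m}.$$
By Lemma 4, $z$ survives the set $H$ associated with this $x$, so one more search finds it.

For part 1, take $m=\lceil\log_2^2n\rceil$ and treat $\Phi$ as an oracle. Condition (3) holds if $c_0$ is small enough. A quantum evaluation query costs $O(n)$ queries to $\Phi$, and finding $z$ requires $\Omega(2^{m/2})$ of those [BBBV97]. So $n^{\Omega(\log n)}$ evaluation queries are needed.

For part 2, take an Unambiguous SAT instance on $m$ variables and set $n=\lceil m^{9/\gamma}\rceil$. For large $m$, both (3) and $m\ge\log_2^2n$ hold. The evaluation procedure above is a Boolean circuit of polynomial size, which the reduction outputs. $\square$

---

**Roadmap.** Appendix A analyzes gradient estimation. Appendix B proves the collision bound. Appendix C moves the hard instances of Section 4 to the simplex.

## A Gradient Estimation for Bounded Polynomials

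*Proof of Lemma 2.* Let $B=2d^2/\theta$. Every point of $\mathcal B_2(x,\theta/2)$ is the midpoint of a segment of length $\theta$ in $\mathcal K$ in every direction. By Markov's inequality, the first and second derivatives of $F$ in unit directions are bounded there by $B$ and $B^2$. So for an oracle of accuracy $\nu$ and $\|v\|\le\theta/2$,
$$|\tilde F(x+v)-F(x)-\langle\nabla F(x),v\rangle|\le B^2\|v\|^2/2+\nu.\tag{4}$$
Forward differences with step $h$ have error at most $B^2h/2+2\nu/h$ in each coordinate. Taking $h$ and then $\nu$ inverse polynomially small proves the classical claim.

For the quantum claim, let $N$ be a power of two with $hN\sqrt n\le\theta/2$. Two queries, one to compute and one to uncompute, prepare the state
$$N^{-n/2}\sum_{j\in\{0,\dots,N-1\}^n}\exp\!\Big(\frac{2\pi\mathrm i\,\tilde F(x+hj)}{4Bh}\Big)|j\rangle.$$
By (4), up to a global phase, its distance from the product state with phases $\exp(2\pi\mathrm i\langle\nabla F(x),j\rangle/(4B))$ is at most
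$$\frac{\pi}{2Bh}\big(B^2h^2nN^2/2+\nu\big).\tag{5}$$

On that product state, an inverse Fourier transform of register $i$ performs phase estimation of $\partial_iF(x)/(4B)\in[-1/4,1/4]$. The error exceeds $a/N$ with probability $O(1/a)$. Choose $a=\Theta(n/p)$ so that all coordinates succeed with probability at least $1-p/2$, and choose the least $N\ge4Ba\sqrt n/\xi$. Finally, take $h$ and then $\nu$ inverse polynomially small, so that $hN\sqrt n\le\theta/2$ and (5) is at most $p/4$. $\square$

## B Collision Bound for Local Distributions

We condition on random variables and round the conditional marginals, a technique familiar from [FK00, BRS11]. Here it must also account for a planted assignment.

*Proof of Lemma 3.* Let $c=\alpha/(4q)$. Choose integers $r$ and $L$ with $(1-c)^r\le\eta/2$ and $4^r/L\le\eta/2$. Set
$$s_\ell=2^{\ell+1}r\quad(0\le\ell\le L),\qquad\mathcal S=\{s_1,\dots,s_L\},\qquad k=s_L+q.$$
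Fix $\mu\in P_k$. Below, $\mathbb E_i$ denotes the average over $i\in[m]$.

**Rounding after conditioning.** Fix a tuple $I$ of length at most $s_L$ and a string $\beta$ with $y_{I,\beta}>0$. Let $p_i=\Pr_\mu[X_i=1\mid X_I=\beta]$. Let $z_i$ be a most likely value of $X_i$ under this conditioning, and put $v_i=\min\{p_i,1-p_i\}$.

Suppose that $z$ violates a constraint with variable set $U$. The tuple $I$ and the set $U$ involve at most $k$ variables in total, so $X_U\ne z_U$ with conditional probability one. A union bound gives $\sum_{i\in U}v_i\ge1$. Averaging over the constraints and using item 1 of Proposition 2, we get
$$\text{fraction of constraints violated by }z\ \le\ q\,\mathbb E_iv_i.\tag{6}$$

**The unsatisfiable case.** By (6), $\mathbb E_iv_i\ge\alpha/q\ge c$. Append a uniform index $i$ to $I$ and sum over the two extensions of $\beta$. On average, this multiplies $y_{I,\beta}^2$ by
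$$\mathbb E_i\big[p_i^2+(1-p_i)^2\big]\le1-\mathbb E_iv_i\le1-c.$$
By induction, $\mathbb E_{I\in[m]^s}\sum_\beta y_{I,\beta}^2\le(1-c)^s\le\eta$ for each $s\in\mathcal S$.

**The unique case: many errors.** Let $e_i=\Pr_\mu[X_i\ne w_i\mid X_I=\beta]$. Then $e_i\le v_i+\mathbf 1[z_i\ne w_i]$ and $v_i\le2e_i(1-e_i)$. Item 3 of Proposition 2 and (6) give
$$\mathbb E_ie_i\le(1+q/\alpha)\,\mathbb E_iv_i\le c^{-1}\,\mathbb E_i\big[e_i(1-e_i)\big].$$
Equivalently,
$$\mathbb E_ie_i^2\le(1-c)\,\mathbb E_ie_i.\tag{7}$$

Let $\operatorname{err}(I,\beta)$ be the number of positions at which $\beta$ differs from $w_I$, and define
$$Z_s:=\mathbb E_{I\in[m]^s}\sum_\beta y_{I,\beta}^2\,(1-c)^{-\operatorname{err}(I,\beta)}.$$
By (7), appending a uniform index multiplies each nonzero term, on average, by
$$\mathbb E_i\Big[(1-e_i)^2+\frac{e_i^2}{1-c}\Big]\le\mathbb E_i[1-e_i]+\mathbb E_ie_i=1.$$
Hence $Z_s\le Z_0=1$ for $s\le s_L$. At each length in $\mathcal S$, the views with more than $r$ errors therefore contribute at most $(1-c)^r\le\eta/2$ to $\mathbb E_I\sum_\beta y_{I,\beta}^2$.

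**The unique case: few errors.** Draw $I\in[m]^{s_\ell}$ uniformly, and then draw $X_I$ from $\mu$. Let $a_\ell$ be the probability that $X_I$ has no errors, and $b_\ell$ the probability that it has between $1$ and $r$ errors.

Fix $\ell\ge1$. By consistency of the marginals, the first half of this experiment is the experiment at length $s_{\ell-1}$. So $a_{\ell-1}-a_\ell$ is the probability that errors occur and all lie in the second half.

The law of the error pattern is invariant under permutations of the positions. Given that there are exactly $j$ errors, with $1\le j\le r$, they all lie in the second half with probability
$$\prod_{t=0}^{j-1}\frac{s_{\ell-1}-t}{2s_{\ell-1}-t}\ge4^{-r},$$
because $s_{\ell-1}\ge2r$. Thus $b_\ell\le4^r(a_{\ell-1}-a_\ell)$, and the sum telescopes:
$$\frac1L\sum_{\ell=1}^Lb_\ell\le\frac{4^r}{L}\le\frac\eta2.$$
Since $y_{I,\beta}^2\le y_{I,\beta}$, the views with between $1$ and $r$ errors contribute at most $\eta/2$ on average over $\mathcal S$. Adding the two contributions completes the proof. $\square$

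## C Hardness on the Simplex

We prove the last assertion of Theorem 2. Let $d\ge4$, and assume that $P_k$ is nonempty. Dividing all coordinates by the number of sets $U$ turns $P_k$ into
$$P=\{x\in\Delta:Ax=0\},$$
where $\Delta$ is the standard simplex and $A$ has entries in $\{0,\pm1\}$. The rows of $A$ express the support and marginal conditions, including the marginals on the empty set. Extend $F$ and $f$ from Section 4 to $\Delta$ by their formulas, and put $E=F-f$. The function $E$ and its first two derivatives are bounded on $\Delta$ by a known quantity of polynomial bit length, independent of $w$.

By Hoffman's bound [Hof52], every $x\in\Delta$ satisfies $\operatorname{dist}(x,P)\le C\|Ax\|$, with a known $C$ of polynomial bit length. We can therefore choose $\tau>0$ of polynomial bit length such that, whenever $x\in\Delta$ and $\|Ax\|^2\le2\tau$,
$$|E(x)|\le\begin{cases}2\sigma&\text{if }\Phi\text{ is unsatisfiable},\\1+2\sigma&\text{if }\Phi\text{ is uniquely satisfiable}.\end{cases}\tag{8}$$

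Consider the quartic penalty $W(x)=\|Ax\|^2(9+\|x\|^2)$. For $x\in\Delta$ and any vector $v$, write $a=\|Av\|$ and $b=\|Ax\|\,\|v\|$. Since $\|x\|\le1$,
$$v^\top\nabla^2W(x)\,v\ge18a^2-8ab+2b^2\ge b^2.$$
Hence $\nabla^2W(x)\succeq\|Ax\|^2I$ on $\Delta$.

The new instance is $F'=F+\Gamma W$ on $\Delta$, for a weight $\Gamma$ chosen below. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and define
$$f'(x):=f(x)+\chi\big(\|Ax\|^2/\tau\big)E(x)+\Gamma W(x).$$
By (8), $|F'-f'|\le1+2\sigma=\delta$ on $\Delta$.

The Hessian of the middle term vanishes where $\|Ax\|^2\le\tau$. Elsewhere its norm has a known bound of polynomial bit length, while $\nabla^2W\succeq\tau I$. So a computable $\Gamma$ of polynomial bit length makes $f'$ convex. Enlarge $\Gamma$ if necessary so that $\Gamma\tau\ge\max_\Delta|F|$.

If $\Phi$ is unsatisfiable, then $F'\ge-2\sigma$ on $\Delta$. This follows from (8) where $\|Ax\|^2\le2\tau$, and from the choice of $\Gamma$ elsewhere. If $\Phi$ is uniquely satisfiable, then $\min_\Delta F'\le-\kappa_d$, because $W$ vanishes on $P$. The test of Section 4 again distinguishes the two cases. $\square$
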